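# The Banach spaces in which generalized p-Laplacians, Hamilton–Jacobi operators and conservation laws are accretive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Ω be a domain in $\mathbb R^d$, $d\ge2$, and let $E$ be any Banach space of distributions on Ω containing the test functions. We study nonlinear differential operators with smooth coefficients that are accretive in $E$ on test functions. An isotropic generalized $p$-Laplacian that is not uniformly elliptic is accretive if and only if the norm of $E$ is rearrangement invariant on test functions. This is a converse to the Bénilan–Crandall theory, and it fails for every uniformly elliptic operator of the same form. For a quasi-accretive Hamilton–Jacobi operator or scalar conservation law whose characteristic velocities lie in no hyperplane, the norm on test functions must be locally equivalent to the $L^\infty$ norm or the $L^1$ norm, respectively. A first order operator $g(x,u,\nabla u)$ that is not semilinear is quasi-accretive in no reflexive $E$. We apply these results to the splitting of an integro-differential equation of capillarity type.

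*2020 Mathematics Subject Classification.* 47H06; 47H20; 46E30; 35J92; 35F21; 35L65.

*Key words and phrases.* Accretive operator; generalized $p$-Laplacian; rearrangement invariant norm; Hamilton–Jacobi operator; conservation law; reflexive Banach space.

## 1. Introduction

Let $E$ be a real Banach space, and let $Jx=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}$ be its normalized duality mapping. An operator $A$ in $E$ is called

(i) *ω-accretive*, where $\omega\ge0$, if
$$\|x-y+\lambda(Ax-Ay)\|\ge(1-\lambda\omega)\|x-y\|,\qquad x,y\in D(A),\ \lambda>0;$$

(ii) *accretive* if it is 0-accretive, and *quasi-accretive* if it is ω-accretive for some ω;

(iii) *inverse strongly accretive* if there is $\alpha>0$ such that, for all $x,y\in D(A)$, we have $\langle Ax-Ay,j\rangle\ge\alpha\|Ax-Ay\|^2$ for some $j\in J(x-y)$.

Much effort has gone into solving $0\in(A+B)u$, with accretive $A$ and $B$, in increasingly general spaces. López et al. [13] studied the forward-backward method in Banach spaces. Wei and Duan [22] worked in smooth and uniformly convex spaces, with the capillarity equation in view. Okeke, Ogbuisi and Mewomo [17] added Meir–Keeler contractions and proposed an application in which $A$ contains a generalized $p$-Laplacian and $Bu=g(x,u,\nabla u)-f$.

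To apply any such theorem, one must find a norm in which the given differential operator is accretive. This raises the question studied here: *which norms are available?*

The classical results give sufficient conditions. Conservation laws are accretive in $L^1$ (Kruzhkov [11], Crandall [6]), and Hamilton–Jacobi operators are accretive in $L^\infty$ (Crandall and Lions [7]). Bénilan and Crandall [3] developed the theory of complete accretivity, by which the $p$-Laplacian is accretive in all the usual rearrangement invariant norms.

Less is known about necessity. Temple [21] excluded contractive metrics of $L^1$ type for systems. Alibaud, Endal and Jakobsen [1] considered normed subspaces of $C_b\cap L^1$, continuously embedded in $L^1$, on which all Hamilton–Jacobi–Bellman semigroups act continuously. They showed that these embed into a space $L^\infty_{\rm int}$. In one dimension there are additional contractive metrics for scalar laws [4]. In symplectic geometry, invariance of a continuous norm under Hamiltonian diffeomorphisms is known to force rearrangement invariance; see [19, 5] and Lempert [12].

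Motivated by [17], we prove that in dimension $d\ge2$, under explicit nondegeneracy conditions, the three classical choices are the only ones. This holds exactly for the $p$-Laplacian (Theorem 3.4) and up to local equivalence for first order operators (Theorem 3.7). The conclusions concern the norm on test functions. We assume no lattice structure, translation invariance or lower semicontinuity, so the competitors include Sobolev, Besov, Hölder, weighted and variable exponent spaces, with all their equivalent norms. To our knowledge these converses are new.

## 2. Preliminaries

Throughout, $\Omega\subset\mathbb R^d$ is open and connected, and $d\ge2$. We write $\mathcal D=C_c^\infty(\Omega)$, and $\mathcal D_K$ for the test functions supported in a compact set $K$.

A Banach space $E$ is *admissible* if $\mathcal D\subset E\subset\mathcal D'(\Omega)$ and the second inclusion is continuous. By the closed graph theorem, each inclusion $\mathcal D_K\subset E$ is then continuous. The symbol $\|\cdot\|$ denotes the norm of $E$.

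A differential expression $A$ is *ω-accretive in $E$* if
$$\|w+\lambda(A(u+w)-Au)\|\ge(1-\lambda\omega)\|w\| \tag{1}$$
whenever $\lambda>0$, $u,w\in\mathcal D$ and $A(u+w)-Au\in\mathcal D$. Accretivity of differential expressions is always meant in this sense. It holds if $A$ has an ω-accretive realization whose domain contains $\mathcal D$, whatever the boundary conditions.

Two functions are *equimeasurable* if their preimages of each Borel subset of $\mathbb R\setminus\{0\}$ have equal measure. The norm is *rearrangement invariant on $\mathcal D$* if equimeasurable test functions have equal norms. We write $f_Q$ for the mean of $f$ on $Q$.

We shall need four standard facts.

**Lemma 2.1.** *Let $f,\tilde f$ be bounded and equimeasurable on a bounded domain $U\subset\mathbb R^d$.*

*(i) For each $\eta>0$ there are disjoint closed cubes $Q_1,\dots,Q_n\subset U$, translates of one another, and a permutation π such that $|U\setminus\bigcup Q_i|<\eta$ and*
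$$\Big\|f-\sum f_{Q_i}1_{Q_i}\Big\|_1+\Big\|\tilde f-\sum f_{Q_i}1_{Q_{\pi(i)}}\Big\|_1<\eta .$$

*(ii) $\tilde f$ is an $L^2$ limit of functions $f\circ\Phi$, where Φ is a compactly supported volume preserving diffeomorphism of $U$.*

*Proof.* Shrink the cubes of a fine grid slightly. Let $f_1,\tilde f_1$ be the step functions formed from the means of $f,\tilde f$ on these cubes. Matching the cubes in the order of their values gives the $L^1$ error
$$\int_{\mathbb R}\big||\{f_1>t\}|-|\{\tilde f_1>t\}|\big|\,dt\le\|f-f_1\|_1+\|\tilde f-\tilde f_1\|_1 .$$
This proves (i). The translations $Q_{\pi(i)}\to Q_i$, taken on neighbourhoods of the cubes, extend to a compactly supported diffeomorphism by the disc theorem [9, Ch. 8]. Moser's theorem [16] corrects its Jacobian on the connected set $U\setminus\bigcup Q_i$. This proves (ii). □

**Lemma 2.2.** (see [20]) *Let $v,w$ be bounded measurable functions on a bounded domain $U$, with $\int_U\beta(w)\le\int_U\beta(v)$ for every smooth convex β. Then $w$ lies in the $L^2$-closed convex hull of the functions equimeasurable with $v$.*

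**Lemma 2.3.** (see [18, 8]) *Let $M$ be a smooth field of nonnegative symmetric matrices on $\mathbb R^d$, constant outside a compact set. For $w\in C_c^\infty(\mathbb R^d)$, the problem $h_t=\operatorname{div}(M\nabla h)$, $h(0)=w$, has a solution in $C^1([0,\infty);H^n(\mathbb R^d))$ for every $n$.*

**Lemma 2.4.** (see [2, 15]) *Given $0<\lambda_0\le\lambda_1$, there are $\alpha\in(0,1)$ and $C$ with the following property. If $M(t,x)$ is measurable and symmetric with eigenvalues in $[\lambda_0,\lambda_1]$, then bounded solutions of $h_t=\operatorname{div}(M\nabla h)$ on $\mathbb R^d$ satisfy $\|h(t)\|_{C^\alpha}\le C\|h(0)\|_{C^\alpha}$.*

Indeed, let α be the exponent in the interior Hölder estimate, and let $\|h(0)\|_{C^\alpha}=1$. The Gaussian upper bound gives $|h(t,y)-h(0,x)|\le C(|x-y|+\sqrt t)^\alpha$. This suffices for $|x-y|\ge\sqrt t$. For closer points, apply the interior estimate to $h-h(0,x)$ on a cylinder of radius $2\sqrt t$.

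## 3. Main result

Let $E$ be admissible. Denote by $\mathcal W_\omega$ the set of linear differential operators $L$ of order at most two, with smooth coefficients, such that for every $w\in\mathcal D$
$$\langle Lw,j\rangle\ge-\omega\|w\|^2\qquad\text{for all }j\in Jw. \tag{2}$$
This set is convex, and it is closed under $C^\infty$ convergence of the coefficients on compact sets.

Our method is to linearize at rapidly oscillating functions and average over the phase. The averaging removes the fast variable exactly. Limits can therefore be taken in $C^\infty$, where the unknown norm is continuous.

**Lemma 3.1.** *(i) Let $A$ be ω-accretive in $E$, $w\in\mathcal D$ and $u\in C^\infty(\Omega)$. Suppose the nonlinearities of $A$ are smooth near $\{(x,u(x),\nabla u(x)):x\in\operatorname{supp}w\}$. Then the linearization $L=A'(u)$ satisfies (2) at $w$.*

*(ii) Let $h\in C^1([0,T];\mathcal D_K)$ solve $h'+L(t)h=f(t)$, where $L(t)$ satisfies (2) at $h(t)$. Then*
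$$\|h(T)\|\le e^{\omega T}\Big(\|h(0)\|+\int_0^T\|f(t)\|\,dt\Big).$$

*Proof.* (i) After a cutoff we may assume $u\in\mathcal D$. Let $v\in\mathcal D$ be supported in $\operatorname{supp}w$. Then $s^{-1}(A(u+sv)-Au)\to Lv$ in $\mathcal D$ as $s\to0$, so (1) gives $\|v+\lambda Lv\|\ge(1-\lambda\omega)\|v\|$. Take $\|w\|=1$ and $v=w-\lambda Lw$. For small λ we obtain
$$(1-\lambda\omega)(1-\lambda\langle Lw,j\rangle)\le1+\lambda^2\|L^2w\|,$$
and (2) follows as $\lambda\to0$.

(ii) The function $\|h(t)\|$ is Lipschitz, and $\|h\|\frac d{dt}\|h\|=\langle h',j\rangle$ for $j\in Jh$ and almost every $t$. Apply Gronwall's inequality. □

**Lemma 3.2.** *Let $\mathcal V\subset C^\infty(\Omega;\mathbb R^N)$ be closed and convex, and let $\Gamma:\Omega\times[1,n]\to\mathbb R^N$ be smooth. Suppose $\Gamma(\cdot,\zeta(\cdot))\in\mathcal V$ for every smooth $\zeta:\Omega\to[1,n]$. Then $\sum_{i=1}^n\rho_i\Gamma(\cdot,i)\in\mathcal V$ for all smooth $\rho_i\ge0$ with $\sum\rho_i=1$.*

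*Proof.* By approximation, assume that all $\rho_i\ge\eta_0>0$. Let $\sigma:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $0<\eta<\eta_0$ put
$$\zeta_\theta=1+\sum_{i<n}\sigma\big((\theta-\rho_1-\dots-\rho_i)/\eta\big).$$
Then $\mathcal V$ contains
$$\int_0^1\Gamma(\cdot,\zeta_\theta)\,d\theta=\sum_i\rho_i\Gamma(\cdot,i)+\eta\sum_{i<n}\int_0^1\big[\Gamma(\cdot,i+\sigma(t))-\Gamma(\cdot,i+1)\big]dt .$$
Let $\eta\to0$. □

We first consider the generalized $p$-Laplacian
$$Au=-\operatorname{div}\big(a(x)F(\nabla u)\big),\qquad F(\xi)=\phi(|\xi|)\xi,\quad F(0)=0. \tag{3}$$
Here $a$ is smooth and lies between two positive constants, $\phi\in C^\infty(0,\infty)$ is positive, and $\phi_1(s):=(s\phi(s))'\ge0$. Thus $F$ is monotone and locally bounded. For a unit vector $e$,
$$F'(se)=\phi(s)(I-e\otimes e)+\phi_1(s)\,e\otimes e. \tag{4}$$
We call $A$ *uniformly elliptic* if φ and $\phi_1$ lie between two positive constants. The $p$-Laplacian with $p\ne2$ and the mean curvature operator are not uniformly elliptic.

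Put $L_Mw=-\operatorname{div}(aM\nabla w)$, and let $\mathcal M$ be the closed convex hull of $\{F'(\xi):\xi\ne0\}$.

**Lemma 3.3.** *If (3) is ω-accretive in $E$, then $L_M\in\mathcal W_\omega$ for every bounded smooth map $M:\Omega\to\mathcal M$.*

*Proof.* Fix nonzero vectors $\xi_1,\dots,\xi_n$, and a nonzero $\xi_0$ parallel to none of them. Let Σ be smooth and 1-periodic, and choose $\gamma_i\in C_c^\infty((i-\frac12,i+\frac12))$ with $\gamma_i(i)=1$. For smooth $\zeta:\Omega\to[1,n]$ put
$$u_{\epsilon,\theta}(x)=\xi_0\cdot x+\epsilon\sum_i\gamma_i(\zeta(x))\,\Sigma(\xi_i\cdot x/\epsilon+\theta).$$
Near each point, at most one term of the sum is nonzero. Hence $\nabla u_{\epsilon,\theta}\neq0$ on any given compact set for small ε, and there
$$\int_0^1F'(\nabla u_{\epsilon,\theta})\,d\theta=\int_0^1F'\Big(\xi_0+\sum_i\big[\gamma_i(\zeta)\Sigma'(\theta)\xi_i+\epsilon\Sigma(\theta)\nabla(\gamma_i\circ\zeta)\big]\Big)d\theta .$$
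The right side converges with all derivatives as $\epsilon\to0$. By Lemma 3.1(i), $L_{\Gamma(\zeta)}\in\mathcal W_\omega$, where
$$\Gamma(\zeta)=\int_0^1F'\Big(\xi_0+\Sigma'(\theta)\sum_i\gamma_i(\zeta)\xi_i\Big)d\theta .$$
Lemma 3.2 now gives $L_M\in\mathcal W_\omega$ for $M=\sum\rho_i\Gamma(i)$. Let $\Sigma'$ tend boundedly and almost everywhere to a function with values $\pm1$, and then let $\xi_0\to0$. Since $F'$ is even, the constant matrices $\Gamma(i)$ tend to $F'(\xi_i)$. This proves the lemma for $M=\sum\rho_iF'(\xi_i)$.

For general $M$, take $M_0$ in the relative interior of $\mathcal M$. The field $(1-\eta)M+\eta M_0$ takes values in a compact subset of that relative interior, which is contained in the convex hull of the matrices $F'(\xi)$. Barycentric coordinates in finitely many simplices, together with a partition of unity, put this field in the form just treated. Let $\eta\to0$. □

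**Theorem 3.4.** *Let $A$ be given by (3).*

*(i) Suppose $A$ is not uniformly elliptic. Then $A$ is accretive in an admissible space $E$ if and only if the norm of $E$ is rearrangement invariant on $\mathcal D$. If $\phi+\phi_1$ is unbounded, these conditions are also equivalent to quasi-accretivity.*

*(ii) Suppose $A$ is uniformly elliptic. Then, for some $\alpha\in(0,1)$, it is accretive for an equivalent norm on $\{v\in C^\alpha(\mathbb R^d):v=0\text{ off }\Omega\}$. No such norm is rearrangement invariant on $\mathcal D$.*

*Proof.* In Steps 1–4 we assume that $A$ is ω-accretive and not uniformly elliptic, with $\omega=0$ if $\phi+\phi_1$ is bounded.

**Step 1. Insulating walls.** We claim that there are $\tau>0$ and $\kappa\ge0$ such that
$$L_M\in\mathcal W_0\quad\text{for}\quad M=(1-\rho)\tau I+\rho\kappa(I-\nu\otimes\nu), \tag{5}$$
whenever $\rho\in\mathcal D$, $0\le\rho\le1$, and ν is a smooth unit vector field near $\operatorname{supp}\rho$.

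Averaging (4) over an orthonormal basis shows that $\mathcal M$ contains $\tau(s)I$, where $\tau(s)=((d-1)\phi(s)+\phi_1(s))/d$. If this function is unbounded, apply Lemma 3.3 to $(\tau(1)+n(1-\rho))I$, divide by $n$, and let $n\to\infty$. This gives (5) with $\tau=1$ and $\kappa=0$.

If it is bounded, then $\inf\phi_1=0$, because $\phi\ge\inf\phi_1$ and $A$ is not uniformly elliptic. Choose $s_n$ such that $\phi_1(s_n)\to0$ and $\phi(s_n)$ has a limit κ. By (4), $\kappa(I-e\otimes e)\in\mathcal M$ for every unit vector $e$. Lemma 3.3 gives (5) with $\tau=\tau(1)$.

**Step 2. Lower semicontinuity.** Fix a smooth domain $U\Subset\Omega$. Let $\mathcal K$ be the closure in $L^2(U)$ of $\{w\in\mathcal D_{\overline U}:\|w\|\le1\}$. This set is convex, hence weakly closed. We claim that
$$w\in\mathcal K\cap\mathcal D_{\overline U}\quad\Longrightarrow\quad\|w\|\le1. \tag{6}$$

Choose $\chi\in\mathcal D$ equal to 1 near $\overline U$. Let $\tilde a$ be smooth and positive on $\mathbb R^d$, equal to $a$ near $\operatorname{supp}\chi$, and constant near infinity. Let $R_t$ be the semigroup generated by $\operatorname{div}(\tilde a\nabla\cdot)$. For $w\in\mathcal D_{\overline U}$,
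$$(\partial_t+L_I)(\chi R_tw)=[L_I,\chi]R_tw.$$
The right side is supported in $\operatorname{supp}\nabla\chi$. Near that set, $R_tw$ remains a solution when extended by zero to $t<0$. Interior parabolic estimates therefore bound each of its derivatives there by a constant times $\|w\|_2$, for $t\le1$. Since $L_I\in\mathcal W_0$, Lemma 3.1(ii) yields
$$\|\chi R_tw\|\le\|w\|+Ct\|w\|_2 .$$
For fixed $t>0$, the map $\chi R_t:L^2(U)\to\mathcal D$ is continuous. Thus $\|\chi R_tw\|\le1+Ct\|w\|_2$ for every $w\in\mathcal K$. If also $w\in\mathcal D_{\overline U}$, then $\chi R_tw\to w$ in $\mathcal D$ as $t\to0$. This proves (6).

**Step 3. Averaging on arbitrary sets.** For $G\subset U$ of positive measure, let $P_Gf$ equal $f_G$ on $G$ and $f$ elsewhere. We claim that $P_G\mathcal K\subset\mathcal K$.

First let $G=G_1\Subset U$ be a smooth connected open set. Choose balls $G_2,\dots,G_n$ of diameter less than η, with disjoint closures in $U\setminus\overline G$, which fill $U\setminus G$ up to measure η. Put $\Lambda=\partial U\cup\bigcup\partial G_i$. In (5), let $\rho=1$ exactly on Λ, and let ν extend the unit normal of Λ. Then $M\nu=0$ on Λ, and $M$ is positive definite off Λ.

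Let $w\in\mathcal D_{\overline U}$ with $\|w\|\le1$. By Lemma 2.3 we can solve $h_t=\operatorname{div}(\tilde aM\nabla h)$, $h(0)=w$. Integration by parts produces no boundary terms on Λ. Hence $h=0$ outside $U$, each integral $\int_{G_i}h$ is constant in time, and
$$\|h(t)\|_2^2+2\int_0^t\!\!\int\tilde aM\nabla h\cdot\nabla h=\|w\|_2^2 .$$
By Lemma 3.1(ii), $h(t)\in\mathcal K$. Along a sequence of times tending to infinity, $\int\tilde aM\nabla h\cdot\nabla h\to0$ and $h$ converges weakly to some $h_\eta\in\mathcal K$. This limit equals $w_{G_i}$ on each $G_i$, and $\|h_\eta\|_2\le\|w\|_2$. As $\eta\to0$, we have $h_\eta\to P_Gw$ in $L^1$, and hence weakly in $L^2$. So $P_Gw\in\mathcal K$, and $P_G\mathcal K\subset\mathcal K$ by continuity.

Any measurable $G$ can be approximated in measure by finitely many balls. As $d\ge2$, these can be joined in $U$ by tubes of arbitrarily small measure. Thus $G$ is a limit in measure of smooth connected sets, whose averaging operators converge strongly to $P_G$. The claim follows.

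**Step 4. From averaging to rearranging.** We use the principle of the countercurrent heat exchanger (compare [14]). Suppose $f\in\mathcal K$ is constant on each of two disjoint sets $G,G'$ of equal measure. We show that the function obtained by exchanging the two values belongs to $\mathcal K$.

Averaging commutes with affine changes of the values, so for the computation we label them 1 on $G$ and 0 on $G'$. Split each set into $n$ parts of equal measure, and apply the operators $P_{G_i\cup G'_k}$ in the lexicographic order of $(i,k)$. The common value $y_{i,k}$ produced at step $(i,k)$ satisfies
$$y_{i,k}=\tfrac12(y_{i,k-1}+y_{i-1,k}),\qquad y_{i,0}=1,\quad y_{0,k}=0 .$$
Hence $y_{i,k}$ is the probability that a fair coin shows $k$ heads before it shows $i$ tails. The final values are $y_{i,n}$ on $G_i$ and $y_{n,k}=1-y_{k,n}$ on $G'_k$. By the law of large numbers, $y_{i,n}\to0$ uniformly for $i\le(1-\eta)n$, for each $\eta>0$. The resulting elements of $\mathcal K$ therefore converge in $L^2$ to the exchanged function.

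Now let $v,w\in\mathcal D$ be equimeasurable, with $\|v\|=1$, and choose $U$ containing both supports. Average $v$ on the cubes of Lemma 2.1(i), and permute the values by successive exchanges. This gives uniformly bounded elements of $\mathcal K$ converging to $w$. By (6), $\|w\|\le1$. By symmetry, the norm is rearrangement invariant on $\mathcal D$.

**Step 5. Sufficiency.** This direction is essentially the argument of [3]. Let the norm be rearrangement invariant on $\mathcal D$, and let $v=w+\lambda(A(u+w)-Au)\in\mathcal D$. Choose a domain $U\Subset\Omega$ containing $\operatorname{supp}w$. For smooth convex β,
$$\int_U(\beta(v)-\beta(w))\ge\lambda\int_U a\beta''(w)\big(F(\nabla u+\nabla w)-F(\nabla u)\big)\cdot\nabla w\ge0 .$$
By Lemmas 2.2 and 2.1(ii), $w$ is an $L^2$ limit of convex combinations $w_n$ of functions $v\circ\Phi$. In particular $\|w_n\|\le\|v\|$. Small translations preserve the norm, so $\|\varrho_\epsilon*w_n\|\le\|v\|$ for a standard mollifier $\varrho_\epsilon$. Letting $n\to\infty$ and then $\epsilon\to0$ gives $\|w\|\le\|v\|$. This completes (i).

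**Step 6. The uniformly elliptic case.** Let the eigenvalues of $aF'$ lie in $[\lambda_0,\lambda_1]$, with $\lambda_0>0$. Let $\mathcal S$ consist of all finite products of operators $e^{t\operatorname{div}(M\nabla\cdot)}$ on $\mathbb R^d$, where $t\ge0$ and $M$ is measurable and symmetric with eigenvalues in this interval. By Lemma 2.4,
$$\|v\|=\sup_{S\in\mathcal S}\|Sv\|_{C^\alpha}$$
is an equivalent Hölder norm.

With $v$ as in Step 5, we have $v=w-\lambda\operatorname{div}(M\nabla w)$. Here $M=a\int_0^1F'(\nabla u+s\nabla w)\,ds$ where $\nabla w\neq0$, and $M=\lambda_0I$ elsewhere. Hence
$$w=\int_0^\infty e^{-t}e^{\lambda t\operatorname{div}(M\nabla\cdot)}v\,dt,$$
and so $\|w\|\le\|v\|$. Finally, volume preserving twists make the Hölder norm of a nonzero test function arbitrarily large. This proves (ii). □

We turn to first order operators. The next lemma shows what a bounded but otherwise arbitrary change of velocity does to the norm.

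**Lemma 3.5.** *Let $V,Y_1,\dots,Y_m$ be smooth vector fields and $c,y_1,\dots,y_m$ smooth functions. For $z\in C^\infty(\Omega;[-1,1]^m)$ put*
$$L_z=\Big(V+\sum z_iY_i\Big)\cdot\nabla+c+\sum z_iy_i .$$
*Assume either* (P) *all $L_z$ belong to $\mathcal W_\omega$, or* (P′) *all formal adjoints $L_z^*$ belong to $\mathcal W_\omega$. Let $K\subset\Omega$ be a compact neighbourhood of a point $x_0$.*

*(i) If $m=1$ and $Y_1(x_0)\ne0$, then $E$ is not reflexive.*

*(ii) Suppose $m=d$ and the $Y_i(x_0)$ form a basis. Put $q=\infty$ in case* (P) *and $q=1$ in case* (P′)*. Then there are a ball $\mathbb B$ about $x_0$ and a constant $C$ such that*
$$\|w\|_{L^q(\mathbb B)}\le C\|w\|\quad(w\in\mathcal D_K),\qquad \|w\|\le C\|w\|_q\quad(w\in C_c^\infty(\mathbb B)).$$

*Proof.* Take $x_0=0$, and write $\mathbb B_r$ for the ball of radius $r$ about 0. We fix $T>0$ small, and then $r>0$ small compared with $T$. Constants below do not depend on $z$.

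**Step 1. Two bounded families.** Allow $z$ to depend piecewise smoothly on $t\in[0,T]$. Let $X_t$ be the flow of $-(V+\sum z_iY_i)$, and define
$$S_zw=\mu\cdot(w\circ X_T),\qquad \mu=\exp\Big(-\int_0^T\Big(c+\sum z_iy_i\Big)(t,X_t)\,dt\Big).$$
For small $T$, both $S_z$ and $S_z^*$ map $\mathcal D_K$ into test functions with a common compact support, on which μ lies between two positive constants. They are the solution operators of $h'+L_{z(T-t)}h=0$ and $h'+L_{z(t)}^*h=0$. By Lemma 3.1(ii), for $w\in\mathcal D_K$,
$$\|S_zw\|\le e^{\omega T}\|w\|\ \text{ in case (P)},\qquad \|S_z^*w\|\le e^{\omega T}\|w\|\ \text{ in case (P}'). \tag{7}$$

Let $\Theta_t$ be the flow of $-V$, and put $Y_i^s=(D\Theta_s)^{-1}(Y_i\circ\Theta_s)$. For $|s|\le T$ these fields are close to $Y_i(0)$ on $\mathbb B_{12r}$. Let $\zeta_i(t,\cdot)$ be supported in $\mathbb B_{10r}$ with $|\zeta_i|\le1$, and fix $\psi\in C_c^\infty(\mathbb B_{10r})$.

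If $\Psi_t$ is the flow of $Z_t=\sum\zeta_iY_i^t$, the choice $z_i=-\zeta_i\circ\Theta_{-t}$ gives $X_t=\Theta_t\circ\Psi_t$. We set
$$f=S_z(\psi\circ\Theta_{-T})=\mu\cdot(\psi\circ\Psi_T). \tag{8}$$
If instead $\Psi_t$ is the flow of $Z_t=\sum\zeta_iY_i^{t-T}$, the choice $z_i=-\zeta_i\circ\Theta_{T-t}$ gives $X_t=\Theta_{t-T}\circ\Psi_t\circ\Theta_T$. We set $k=S_z^*(\psi\circ\Theta_T)$. For continuous $v$, a change of variables gives
$$\int vk=\int\tilde\mu\,(v\circ\Psi_T)\,\psi, \tag{9}$$
where $\tilde\mu$ again lies between two positive constants.

Both $f$ and $k$ are test functions supported in $\mathbb B_{10r}$. Let $E_K$ be the closure of $\mathcal D_K$ in $E$. Integration against a fixed test function is continuous on $E$. So (7) shows that, for fixed ψ:

- in case (P), the functions $f$ are bounded in $E_K$ and the functions $k$ are bounded in $E_K^*$;
- in case (P′), the functions $k$ are bounded in $E_K$ and the functions $f$ are bounded in $E_K^*$.

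**Step 2. Proof of (i).** Choose coordinates so that $Y_1(0)$ is a positive multiple of $e_1$. Let $\chi\in C_c^\infty(\mathbb B_{10r};[0,1])$ equal 1 on $\mathbb B_{9r}$. For smooth $\beta:\mathbb R\to[-2r,2r]$, take
$$\zeta_1=\frac{\chi\,\beta(x_1)}{T\,e_1\cdot Y_1^s},$$
with $s=t$ for (8) and $s=t-T$ for (9). Then $|\zeta_1|\le1$, and no point moves farther than $4r$. Trajectories starting in $\mathbb B_{5r}$ satisfy $\dot x_1=\beta(x_1)/T$.

For $n\ge1$ put $\epsilon_n=2^{-n}r$. Choose $0\le\beta_n\le2r$, equal to 0 for $x_1\le\epsilon_{n+1}$ and to $2r$ for $x_1\ge\epsilon_n$.

In (8), use $\beta_n$ and a fixed $\psi\ge0$ that is supported in $\{x_1>r\}$ and equals 1 on $\mathbb B_{9r}\cap\{x_1\ge2r\}$. The resulting $f_n$ vanishes on $\{x_1\le\epsilon_{n+1}\}$, and $f_n\ge c_1>0$ on $\mathbb B_{5r}\cap\{x_1\ge\epsilon_n\}$.

In (9), use $-\beta_l$ and a fixed nonzero $\psi\ge0$ supported in $\mathbb B_r\cap\{x_1>r/2\}$. The resulting $k_l\ge0$ is supported in $\mathbb B_{5r}\cap\{\epsilon_{l+1}\le x_1\le\epsilon_l\}$, and $\int k_l\ge c_2>0$. Therefore
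$$\int f_nk_l=0\quad(l>n),\qquad\int f_nk_l\ge c_1c_2\quad(n>l).$$
If $E$ were reflexive, subsequences would converge weakly, one in $E_K$ and the other in $E_K^*$. The two iterated limits of $\int f_nk_l$ would then agree, which is a contradiction. (This is the classical double limit criterion; see [10].)

**Step 3. The first estimate in (ii).** Now every field $Z_t$ supported in $\mathbb B_{10r}$ with $|Z_t|\le10r/T$ can be used in both (8) and (9). Put $\mathbb B=\mathbb B_r$. We claim that, for suitable fixed choices of ψ, every $v\in C(\overline{\mathbb B}_{10r})$ satisfies
$$\|v\|_{L^\infty(\mathbb B)}\le C\sup_k\Big|\int vk\Big|,\qquad\|v\|_{L^1(\mathbb B)}\le C\sup_f\Big|\int vf\Big|. \tag{10}$$

For the first inequality, take a nonzero $\psi\ge0$ supported in $\mathbb B$. Given $y\in\mathbb B$, use a cutoff of the field
$$-\frac{4r}{T}\,\frac{x-y}{\sqrt{|x-y|^2+\eta^2}}.$$
It carries $\mathbb B$ to within distance η of $y$. Let $\eta\to0$ in (9).

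For the second inequality, take $\psi=0$ on $\mathbb B$ and $\psi=1$ on $\mathbb B+3re_1$. Let $G$ be a finite union of disjoint closed balls in $\mathbb B\cap\{v>0\}$. During $[0,T/2]$, use radial fields supported in $G$ to bring all of $G$, except a set of measure η, within distance η of the centres. During $[T/2,T]$, translate these small balls by $3re_1$, using a field supported in tubes of radius $2\eta$. The tubes have measure $O(\eta^{d-1})$.

Outside a set whose measure tends to zero with η, the points of $G$ end in $\mathbb B+3re_1$, while at the other points the field vanishes at all times. Let $f_0$ correspond to $Z=0$. Then $f-f_0$ is uniformly bounded, and equals $\mu1_G$ outside the exceptional set. Letting $\eta\to0$ gives $\int_Gv\le C\sup_f|\int vf|$. Exhaust $\mathbb B\cap\{v>0\}$ by such sets $G$, and repeat with $-v$. This proves (10).

Taking $v=w$ in (10) and using the bounds in $E_K^*$ gives $\|w\|_{L^q(\mathbb B)}\le C\|w\|$.

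**Step 4. The second estimate in (ii).** We regularize functionals by averaging flows, as in [12]. Let $R_t$ be the average of the time-$t$ operators $S_z$ over *constant* $z$, with respect to a smooth probability density compactly supported in $(-1,1)^d$.

For small $t>0$ and $x\in\mathbb B_{12r}$, the map $z\mapsto(X_t(x)-x)/t$ is $C^1$-close to the invertible affine map $z\mapsto-V(x)-\sum z_iY_i(x)$. Changing variables from $z$ to $X_t(x)$, we see that $R_t$ has a smooth kernel there, supported within distance $Ct$ of the diagonal.

Put $\tilde R_t=R_t$ in case (P) and $\tilde R_t=R_t^*$ in case (P′). Let $w\in C_c^\infty(\mathbb B)$ with $\|w\|=1$, and let $j\in Jw$. On $\mathbb B_{11r}$, the distribution $\varphi\mapsto\langle\tilde R_t\varphi,j\rangle$ is a smooth function $v_t$. By (7), $|\int v_t\varphi|\le e^{\omega t}\|\varphi\|$.

Apply (10) to $v_t$ and use the bounds in $E_K$. We obtain $\|v_t\|_{L^{q'}(\mathbb B)}\le C$ independently of $t$, where $q'$ is the conjugate exponent. Since $\tilde R_tw\to w$ in $\mathcal D$,
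$$1=\lim_{t\to0}\int v_tw\le C\|w\|_q .\qquad\square$$

Now let $Bu=g(x,u,\nabla u)$, under the following assumption.

**(G)** The function $g$ is continuous on $\Omega\times\mathbb R\times\mathbb R^d$ and smooth on $\Omega\times\mathbb R\times O$, where $O\subset\mathbb R^d$ is open, dense and connected.

This allows $g=|\xi|$. We call $B$ *quasilinear* if $g=b(x,u)\cdot\xi+c(x,u)$, and *semilinear* if in addition $b$ does not depend on $u$.

Consider pairs of first order linear operators $L^0,L^1$ such that $(1-\rho)L^0+\rho L^1\in\mathcal W_\omega$ for every smooth $\rho:\Omega\to[0,1]$. The difference of their vector fields at $x_0$ will be called a *free vector at $x_0$*.

**Lemma 3.6.** *Let $B$ satisfy* (G) *and be ω-accretive in $E$. For $(x_0,r_0,\xi_0)\in\Omega\times\mathbb R\times O$, the span of the free vectors at $x_0$ contains the range of $N=g_{\xi\xi}(x_0,r_0,\xi_0)$.*

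*Proof.* Put $u_0=r_0+\xi_0\cdot(x-x_0)$. Fix $e\in\mathbb R^d$, $\ell\in\mathbb R$, and $s_0>0$ with $\xi_0+[-s_0,s_0]e\subset O$. For smooth $s:\Omega\to[-s_0,s_0]$, consider the travelling waves
$$u(\tau,x)=u_0(x)+\epsilon s(x)\sin\theta,\qquad\theta=e\cdot x/\epsilon-\ell\tau+\theta_0 .$$
Then $B'(u)=V_\epsilon\cdot\nabla+c_\epsilon$, where
$$(V_\epsilon,c_\epsilon)(x,\theta)=(g_\xi,g_u)\big(x,\ u_0+\epsilon s\sin\theta,\ \xi_0+s\cos\theta\,e+\epsilon\sin\theta\,\nabla s\big).$$

Let $w\in\mathcal D$. Regard θ as an independent periodic variable, and solve
$$H_\tau+(e\cdot V_\epsilon-\ell)H_\theta+\epsilon(V_\epsilon\cdot\nabla_xH+c_\epsilon H)=0,\qquad H|_{\tau=0}=w(x).$$
By the method of characteristics, $H$ is smooth in $(\tau,x,\theta,\epsilon)$ for $0\le\tau\le1$ and small $|\epsilon|$, including $\epsilon=0$. Its support in $x$ stays in a fixed compact set.

The function $h(\tau,x)=H(\tau,x,e\cdot x/\epsilon-\ell\tau+\theta_0)$ solves $h_\tau+\epsilon B'(u)h=0$. By Lemma 3.1, $\|h(1)\|\le\exp(\omega\epsilon)\|w\|$ for small $\epsilon>0$. Average over $\theta_0$, which removes the variable $x/\epsilon$, and expand in ε. We get
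$$\|w-\epsilon\bar Lw\|\le\exp(\omega\epsilon)\|w\|+O(\epsilon^2),\qquad\bar L=\bar V\cdot\nabla+\bar c,$$
where
$$(\bar V,\bar c)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^1(V_0,c_0)(x,\vartheta(\tau))\,d\tau\,d\theta,\qquad\dot\vartheta=e\cdot V_0(x,\vartheta)-\ell,\quad\vartheta(1)=\theta .$$
Pairing with $j\in Jw$ shows that $\bar L\in\mathcal W_\omega$. The coefficients of $\bar L$ are smooth functions of $(x,s(x))$ alone. By Lemma 3.2 with $n=2$, the vector $\bar V(x_0,s)-\bar V(x_0,0)$ is free for every constant $s$ with $|s|\le s_0$.

We compute this vector, evaluating derivatives of $g$ at $(x_0,r_0,\xi_0)$. Put $\gamma=e\cdot Ne$ and choose $\ell=e\cdot g_\xi\mp1$. Then $\dot\vartheta=\pm1+s\gamma\cos\vartheta+O(s^2)$. With $\vartheta_0(\tau)=\theta\pm(\tau-1)$,
$$\cos\vartheta(\tau)=\cos\vartheta_0(\tau)+s\gamma\sin\vartheta_0(\tau)\int_\tau^1\cos\vartheta_0(\tau')\,d\tau'+O(s^2).$$
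The mean of this expression over θ and τ is $\mp\frac12s\gamma(1-\sin1)+O(s^2)$. Hence
$$\bar V(x_0,s)-\bar V(x_0,0)=s^2\Big[\tfrac14g_{\xi\xi\xi}(e,e)\mp\tfrac12(1-\sin1)\gamma Ne\Big]+O(s^3).$$
The span of the free vectors contains the bracket for both signs, so it contains $(e\cdot Ne)Ne$. If $N\neq0$, the vectors $e$ with $e\cdot Ne\ne0$ are dense, and the lemma follows. □

**Theorem 3.7.** *Let $Bu=g(x,u,\nabla u)$ satisfy* (G) *and be quasi-accretive in an admissible space $E$.*

*(i) If $B$ is not semilinear, then $E$ is not reflexive.*

*(ii) Suppose that for each $x\in\Omega$ there is $r\in\mathbb R$ such that $\{g_\xi(x,r,\xi):\xi\in O\}$ lies in no affine hyperplane. Then on every $\mathcal D_K$ the norm of $E$ is equivalent to $\|\cdot\|_\infty$.*

*(iii) Suppose that $B$ is quasilinear and that, for each $x\in\Omega$, the set $\{b(x,r):r\in\mathbb R\}$ lies in no affine hyperplane. Then on every $\mathcal D_K$ the norm of $E$ is equivalent to $\|\cdot\|_1$.*

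*Proof.* Suppose $m$ free vectors at $x_0$ arise from pairs $L_i^0,L_i^1$. By convexity, the family
$$L_z=\frac1m\sum_{i=1}^m\Big(\frac{1-z_i}2L_i^0+\frac{1+z_i}2L_i^1\Big) \tag{11}$$
satisfies (P). Its vectors $Y_i(x_0)$ are the given ones divided by $2m$.

If $g_{\xi\xi}$ is not identically zero, Lemma 3.6 supplies a nonzero free vector at some point. By Lemma 3.5(i), $E$ is not reflexive.

Assume the hypothesis of (ii). If a vector $n$ is orthogonal to the range of $g_{\xi\xi}(x_0,r,\xi)$ for all $\xi\in O$, then $n\cdot g_\xi(x_0,r,\cdot)$ is constant on $O$, so $n=0$. Thus the free vectors span $\mathbb R^d$ at every point, and Lemma 3.5(ii) applies with $q=\infty$. Apply it with a compact neighbourhood of $K$, and cover $K$ by finitely many of the resulting balls. The first estimate gives $\|w\|_\infty\le C\|w\|$ on $\mathcal D_K$. The second estimate and a partition of unity give the reverse inequality. This proves (ii).

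If $g_{\xi\xi}\equiv0$, then (G) shows that $B$ is quasilinear with smooth $b$ and $c$. For every smooth $u$, we have $B'(u)\in\mathcal W_\omega$ and
$$B'(u)^*=-b(x,u)\cdot\nabla+(c_u-\operatorname{div}_xb)(x,u).$$
These coefficients involve no derivatives of $u$. Let $L^0,L^1$ be the values of this operator at two constants $u=r$ and $u=r'$. Lemma 3.2 gives $((1-\rho)L^0+\rho L^1)^*\in\mathcal W_\omega$ for every smooth $\rho:\Omega\to[0,1]$.

Thus (11) produces families satisfying (P′), with the $Y_i(x_0)$ proportional to any chosen differences $b(x_0,r)-b(x_0,r')$. If $B$ is not semilinear, some difference is nonzero, and Lemma 3.5(i) completes the proof of (i). Under the hypothesis of (iii), the differences span $\mathbb R^d$ at every point. Lemma 3.5(ii) with $q=1$ and the same covering argument prove (iii). □

**Remark 3.1.** The following comments describe the scope of these results.

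(i) The cited theorem of [1] needs only continuity of the semigroups. It gives a one-sided bound, for norms stronger than $L^1$, and is stated for a whole class of equations. Theorem 3.7(ii) assumes quasi-accretivity of a single operator and gives two-sided bounds for every admissible norm.

(ii) The restriction $d\ge2$ is needed in Theorems 3.4(i) and 3.7(ii),(iii). On the line, the $p$-Laplacian and $H(u')$ are accretive for $\|w'\|_1$, and conservation laws are accretive for $\sup_x|\int_{-\infty}^xw|$.

(iii) The hyperplane conditions cannot be dropped. The operators $u_{x_1}^2$ and $uu_{x_1}$ are accretive in $L^2_{x'}L^\infty_{x_1}$ and $L^2_{x'}L^1_{x_1}$, respectively.

(iv) The equivalence need not be global. On $\mathbb R^d$, the operator $|\nabla u|$ is quasi-accretive for the norm $\sup e^{x_1}|w|$.

Uniformly convex spaces and uniformly smooth spaces are reflexive, so we obtain the following.

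**Corollary 3.8.** *If $g$ satisfies* (G) *and $g(x,u,\nabla u)$ is quasi-accretive in a uniformly convex or uniformly smooth admissible space, then $g(x,u,\xi)=b(x)\cdot\xi+c(x,u)$.*

## 4. Applications

We return to the equation considered in [17, Section 4]:
$$\partial_tu+Au+b(x)|u|^{q-2}u+c(x)|u|^{r-2}u+g(x,u,\nabla u)+a_1\partial_t\int_\Omega u\,dx=f .$$
It is posed on $\Omega\times(0,T)$, with periodicity in time and a nonlinear boundary condition. The operator $A$ is (3) with
$$\phi(s)=\Big(1+\frac{s^p}{\sqrt{1+s^{2p}}}\Big)s^{p-2}.$$
We assume that $d\ge2$, that $1<p,q,r<\infty$, and that $a,b,c$ are smooth and lie between positive constants. In [17, Lemma 4.2], the term $g(x,u,\nabla u)-f$ is used as the inverse strongly accretive part of a splitting.

**Theorem 4.1.** *(i) If $p\ne2$, then $A$ is quasi-accretive in an admissible space if and only if the norm is rearrangement invariant on $\mathcal D$. If $p=2$, then $A$ is also accretive for an equivalent Hölder norm.*

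*(ii) Let $g$ satisfy* (G)*, and let $E$ be admissible on Ω or on $\Omega\times(0,T)$. If $u\mapsto g(x,u,\nabla u)-f$ is inverse strongly accretive on a subset of $E$ containing the test functions, then $g$ does not depend on $\nabla u$.*

*(iii) Let $p>2$ and $g=|\nabla u|$. The full spatial operator*
$$Su=Au+b|u|^{q-2}u+c|u|^{r-2}u+|\nabla u|$$
*is accretive for $\|\cdot\|_\infty$. If it is quasi-accretive in an admissible space $E$, then the norm of $E$ is equivalent to $\|\cdot\|_\infty$ on every $\mathcal D_K$, and $E$ is not reflexive.*

*Proof.* (i) For $p\ne2$, the function φ is unbounded. For $p=2$, we have $1\le\phi\le2$ and $\phi_1=\phi+2s^2(1+s^4)^{-3/2}\in[1,4]$. Apply Theorem 3.4.

(ii) An inverse strongly accretive operator is Lipschitz. Linearize at an affine function of $x$ with gradient in $O$. The resulting operator $L=g_\xi\cdot\nabla+g_u$ extends boundedly to the closure of the test functions in $E$.

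For a test function $w$ and small $|t|$, uniqueness for bounded linear evolution equations shows that the classical solution of $h'+Lh=0$, $h(0)=w$, is $\sum_n(-t)^nL^nw/n!$. This series converges as a distribution, so its sum is supported in $\operatorname{supp}w$. Thus the flow of $g_\xi$ preserves every small closed ball for short times, which forces $g_\xi=0$ along the chosen function. That function was arbitrary, so (G) gives the assertion.

(iii) Suppose $S$ is ω-accretive. Let $w\in\mathcal D$, and let $u$ be smooth with $\nabla u\ne0$ on $\operatorname{supp}w$. There $F'(\delta\nabla u)=O(\delta^{p-2})$, together with all its derivatives. Hence, as $\delta\downarrow0$,
$$S'(1+\delta u)w\to\frac{\nabla u}{|\nabla u|}\cdot\nabla w+c_0w\quad\text{in }\mathcal D,\qquad c_0=(q-1)b+(r-1)c .$$
So the conclusion of Lemma 3.1(i) holds for the operator $|\nabla u|+c_0u$. This is the only consequence of quasi-accretivity used in Lemma 3.6 and Theorem 3.7. Parts (i) and (ii) of that theorem give the assertions about $E$.

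For accretivity in $\|\cdot\|_\infty$, let $u,w\in\mathcal D$ with $w\ne0$ and $S(u+w)-Su\in\mathcal D$. Interchanging $u$ and $u+w$ if necessary, assume $\|w\|_\infty=\max w$. The function $v=A(u+w)-Au$ is continuous. Monotonicity of $F$ gives $\int v\beta(w)\ge0$ for every smooth nondecreasing $\beta\ge0$. Letting β vanish below levels that tend to $\max w$, we find a maximum point of $w$ at which $v\ge0$. At this point the gradient terms cancel and the differences of the zero order terms are nonnegative. This proves (1) with $\omega=0$. □

Consequently, for $g$ satisfying (G), the splitting proposed in [17] can meet its hypotheses only when $g$ is independent of the gradient. No change of admissible space or of norm removes this restriction.
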